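# Exact Error Tolerances for the Block Coordinate Variable Metric Forward-Backward Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chouzenoux, Pesquet and Repetti proved that the Block Coordinate Variable Metric Forward-Backward algorithm converges to a critical point of a coercive Kurdyka-Łojasiewicz (KL) objective when its errors are proportional to the current step. We keep their bounded majorizing metrics and their essentially cyclic rule, and we add absolute tolerances: $\delta_\ell$ in the sufficient decrease condition and $e_\ell$ in the optimality condition. We give a condition on these tolerances under which the iterates have finite length and converge to a critical point. For a KL exponent $\theta\in[1/2,1)$ and a nonincreasing sequence $(e_\ell)$, the condition is necessary and sufficient for convergence on all problems with that exponent. For instance, $\delta_\ell=\ell^{-c}$ and $e_\ell=\ell^{-a}$ are allowed exactly when $c>2$ and $a>\theta$, so $(e_\ell)$ need not be summable. In the other direction, summable gradient errors can destroy convergence on a polynomial in three variables.

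## 1 Introduction

Consider the minimization over $\mathbb R^N=\mathbb R^{N_1}\times\dots\times\mathbb R^{N_J}$, $J\ge1$, of a coercive function

$$G(x)=F(x)+R(x),\qquad R(x)=\sum_{j=1}^J R_j(x^{(j)}),\tag{1}$$

where $F$ is differentiable and each $R_j$ is proper and lower semicontinuous. Neither term has to be convex. At iteration $\ell$, the Block Coordinate Variable Metric Forward-Backward (BC-VMFB) algorithm selects a block $j=j_\ell$, a symmetric positive definite matrix $A_\ell$ and a stepsize $\gamma_\ell$. It then replaces $x_\ell^{(j)}$ by a minimizer of

$$y\mapsto R_j(y)+\langle\nabla_jF(x_\ell),y-x_\ell^{(j)}\rangle+\frac1{2\gamma_\ell}\|y-x_\ell^{(j)}\|_{A_\ell}^2 .\tag{2}$$

Building on [1], Chouzenoux, Pesquet and Repetti [6, Theorem 3.1] showed under the KL inequality that the iterates have finite length and converge to a critical point. Their theorem covers inexact steps, provided that every step decreases $G$ sufficiently and leaves a residual proportional to its length. A gradient or a proximity operator computed to a prescribed absolute accuracy need not meet these requirements.

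In convex forward-backward splitting, summable absolute errors are harmless [7]. In the nonconvex case, two kinds of sufficient conditions are known.

The first kind retains exact descent. Frankel, Garrigos and Peypouquet [8] add a summable tolerance to the residual bound, as does Ochs [12]. Relative criteria on the value of (2) are treated in [3].

The second kind lets the objective increase by $\delta_\ell$ and restores monotonicity by adding the tail $T_\ell=\sum_{k\ge\ell}\delta_k$. This idea comes from asymptotically autonomous gradient flows [5, 9] and is used for algorithms in [10, 13, 14]; see also [11] for inexact random reshuffling. For stepsizes bounded away from zero, the typical requirement is

$$\sum_\ell 1/\varphi'(T_\ell)<+\infty,\tag{3}$$

where $\varphi$ is a desingularizing function.

This paper determines which tolerances can be afforded. Theorem 3.1 gives a sufficient condition for a general desingularizing function. It contains [6, Theorem 3.1] and admits both kinds of tolerances above. When the KL exponent is $\theta\in[1/2,1)$ and $(e_\ell)$ is nonincreasing, the condition says that $\mathbb N$ can be cut into consecutive finite intervals $W_n$ such that

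$$\sum_n\Big(B_n^{1-\theta}+\sqrt{|W_n|\,B_n}\Big)<+\infty,\qquad B_n:=\max_{\ell\in W_n}e_\ell^{1/\theta}+\sum_{\ell\in W_n}\delta_\ell .\tag{4}$$

Condition (4) admits nonsummable residual tolerances, as well as sparse errors whose tails decay arbitrarily slowly. Theorem 3.2 shows that it is also necessary for convergence on all problems with exponent $\theta$. We are not aware of an earlier exact criterion of this kind. The proof replaces the tail correction by a Lyapunov function that changes from one interval to the next.

Section 2 states the assumptions and the algorithm. Section 3 proves convergence, the necessity of (4), and rates. Section 4 applies the results to perturbed gradients and inexact proximity operators, and shows that summable gradient errors do not suffice for polynomials.

## 2 Proposed Optimization Method

### 2.1 Analysis background

We write $\|x\|_A^2=\langle x,Ax\rangle$ and denote the limiting subdifferential by $\partial$. A point $x$ is *critical* if $0\in\partial G(x)$. If $z_k\to x$, $G(z_k)\to G(x)$ and $\partial G(z_k)\ni t_k\to t$, then $t\in\partial G(x)$.

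**Definition 2.1.** A *desingularizing function* is a continuous concave function $\varphi:[0,+\infty)\to[0,+\infty)$, of class $C^1$ on $(0,+\infty)$, with $\varphi(0)=0$, $\varphi'>0$, and $\varphi'(s)\ge s^{-1/2}$ on $(0,1]$. The function $G$ is *$\varphi$-KL at level $\xi$* if there exist $\kappa,\zeta>0$ such that

$$0<|G(x)-\xi|\le\zeta,\quad t\in\partial G(x)\quad\Longrightarrow\quad\varphi'(|G(x)-\xi|)\,\|t\|\ge\kappa .$$

If $\varphi=\varphi_\theta:s\mapsto s^{1-\theta}/(1-\theta)$ with $\theta\in[1/2,1)$, we say that $G$ has *exponent $\theta$* at level $\xi$.

**Remark 2.1.** The lower bound on $\varphi'$ is a normalization, since $2\sqrt s$ can be added to $\varphi$. For a coercive function, the KL assumption of [6] provides an exponent in $[1/2,1)$ at every level. A coercive lower semicontinuous function definable in an o-minimal structure is $\varphi$-KL at each level for some $\varphi$ [2, Theorem 14].

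### 2.2 Assumptions

**Assumption 2.1.**

(i) Each $R_j$ is proper, lower semicontinuous, minorized by an affine function, and continuous relative to its domain.

(ii) $F$ is differentiable, and $\nabla F$ is $L$-Lipschitz on $\operatorname{dom}R$. If auxiliary points are used (see Section 2.3), this holds on the convex hull of $\operatorname{dom}R$.

(iii) $G$ is coercive.

It follows that $G$ is lower semicontinuous and bounded below, and that $\nabla F(x)+\prod_j\partial R_j(x^{(j)})\subset\partial G(x)$.

**Assumption 2.2.** There exist $\overline\nu\ge\underline\nu>0$ such that $\underline\nu I\preceq A_\ell\preceq\overline\nu I$ for all $\ell$. Moreover, whenever $x\in\operatorname{dom}R$ is obtained by adding a vector $d$ to block $j_\ell$ of $x_\ell$,

$$F(x)\le F(x_\ell)+\langle\nabla_{j_\ell}F(x_\ell),d\rangle+\tfrac12\|d\|^2_{A_\ell}.$$

**Assumption 2.3.** There exists $K$ such that every block is selected in any $K$ consecutive iterations.

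Except for the clause on auxiliary points, these assumptions come from [6]. The new requirement concerns two nonnegative sequences $(\delta_\ell)$ and $(e_\ell)$. A *partition* is given by integers $0=\ell_0<\ell_1<\cdots$. Its intervals are $W_n=\{\ell_n,\dots,\ell_{n+1}-1\}$, and we set $M_n=|W_n|$.

**Definition 2.2.** The tolerances are *$\varphi$-admissible* if there exist a partition, numbers $E_n>0$, and nonnegative sequences $(e'_\ell)$, $(e''_\ell)$ with $e_\ell\le e'_\ell+e''_\ell$, such that

(i) $\sum_{\ell\in W_n}\delta_\ell\le E_n$ for every $n$;

(ii) $\sum_\ell e'_\ell<+\infty$ and $\varphi'(E_n)\sup_{\ell\ge\ell_n}e''_\ell\to0$;

(iii) $\sum_n\big(\sqrt{M_nE_n}+E_n\varphi'(E_n)+|\varphi(E_{n+1})-\varphi(E_n)|\big)<+\infty$.

Admissibility implies $\sum_nE_n<+\infty$, hence $\sum_\ell\delta_\ell<+\infty$ and $e_\ell\to0$.

### 2.3 Inexact BC-VMFB algorithm

Fix $\alpha>1/2$, $\beta>0$ and $x_0\in\operatorname{dom}R$. Iteration $\ell$ changes only the block $j=j_\ell$. Write

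$$d_\ell=x_{\ell+1}^{(j)}-x_\ell^{(j)},\qquad g_\ell=\nabla_jF(x_\ell),\qquad\tau_\ell=\|d_\ell\|_{A_\ell}+\sqrt{\delta_\ell}+e_\ell .$$

We require that, for some $y_\ell\in\mathbb R^{N_j}$ and $r_\ell\in\partial R_j(y_\ell)$,

$$R_j(x_{\ell+1}^{(j)})+\langle g_\ell,d_\ell\rangle+\alpha\|d_\ell\|^2_{A_\ell}\le R_j(x_\ell^{(j)})+\delta_\ell,\tag{5a}$$

$$\|g_\ell+r_\ell\|+\|y_\ell-x_{\ell+1}^{(j)}\|\le\beta\tau_\ell,\tag{5b}$$

$$\big|R_j(y_\ell)-R_j(x_{\ell+1}^{(j)})+\langle g_\ell,y_\ell-x_{\ell+1}^{(j)}\rangle\big|\le\beta\tau_\ell^2.\tag{5c}$$

**Remark 2.2.** With $\delta_\ell=e_\ell=0$ and $y_\ell=x_{\ell+1}^{(j)}$, Algorithm (5) is the inexact algorithm of [6]. We say that *auxiliary points are used* if $y_\ell\ne x_{\ell+1}^{(j)}$ for some $\ell$. These points need not be computed. They serve in Section 4 to cover approximate minimizers of (2).

## 3 Convergence Analysis

In Sections 3.1, 3.2 and 3.4, Assumptions 2.1–2.3 hold and $(x_\ell)$ is generated by (5). The letter $C$ denotes positive constants that do not depend on the iteration.

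### 3.1 Descent properties

**Lemma 3.1.** *One can define $\sigma_\ell\ge0$ by $\sigma_\ell^2=G(x_\ell)-G(x_{\ell+1})+2\delta_\ell$, and*

$$\|d_\ell\|\le C\sigma_\ell,\qquad\tau_\ell\le C(\sigma_\ell+e_\ell),\qquad|G(x_{\ell+1})-G(x_\ell)|\le\sigma_\ell^2 .$$

*If $\sum\delta_\ell<+\infty$, then $\sum\sigma_\ell^2<+\infty$ and $G(x_\ell)$ converges to a real number $\xi$.*

*Proof.* By (5a), the iterates stay in $\operatorname{dom}R$. Adding (5a) to the majorization in Assumption 2.2 gives

$$G(x_\ell)-G(x_{\ell+1})+2\delta_\ell\ge(\alpha-\tfrac12)\|d_\ell\|_{A_\ell}^2+\delta_\ell .$$

The three bounds follow, the last one because $0\le\delta_\ell\le\sigma_\ell^2$. Since $G$ is bounded below, telescoping gives $\sum\sigma_\ell^2<+\infty$ when $(\delta_\ell)$ is summable. The increments of $G(x_\ell)$ are then absolutely summable. ∎

Set $\chi_\ell=\max_{\ell\le k<\ell+K}(\sigma_k+e_k)$. As in [4, 15], we assemble a subgradient from the last update of each block.

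**Lemma 3.2.** *There exist $C_1>0$, points $z_\ell$ and vectors $t_\ell\in\partial G(z_\ell)$ such that, for all $\ell$,*

$$\|z_\ell-x_\ell\|+\|t_\ell\|\le C_1\chi_\ell,\qquad|G(z_\ell)-G(x_{\ell+1})|\le C_1\chi_\ell^2 .$$

*Proof.* Let $k(j)$ be the last iteration in $\{\ell,\dots,\ell+K-1\}$ that selects block $j$. Put $x'=x_{\ell+K}$, so that $x'^{(j)}=x_{k(j)+1}^{(j)}$. Define

$$z_\ell^{(j)}=y_{k(j)},\qquad t_\ell^{(j)}=\nabla_jF(z_\ell)+r_{k(j)} .$$

Then $t_\ell\in\partial G(z_\ell)$. By Lemma 3.1 and (5b), the points $z_\ell,x_\ell,\dots,x_{\ell+K}$ are within $C\chi_\ell$ of one another. Hence

$$\|t_\ell^{(j)}\|\le L\|z_\ell-x_{k(j)}\|+\beta\tau_{k(j)}\le C\chi_\ell .$$

Next,

$$\begin{aligned}G(z_\ell)-G(x')={}&F(z_\ell)-F(x')-\langle\nabla F(x'),z_\ell-x'\rangle\\&+\sum_j\langle\nabla_jF(x')-g_{k(j)},z_\ell^{(j)}-x'^{(j)}\rangle\\&+\sum_j\big(R_j(z_\ell^{(j)})-R_j(x'^{(j)})+\langle g_{k(j)},z_\ell^{(j)}-x'^{(j)}\rangle\big).\end{aligned}$$

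Without auxiliary points, $z_\ell=x'$ and everything vanishes. Otherwise each line is at most $C\chi_\ell^2$ in absolute value: the first two by Assumption 2.1(ii), and the third by (5c). Finally, $|G(x')-G(x_{\ell+1})|\le K\chi_\ell^2$ by Lemma 3.1. ∎

### 3.2 Convergence theorem

When $\xi=\lim G(x_\ell)$ exists, put $u_\ell=G(x_\ell)-\xi$ and

$$I_\ell=[u_{\ell+1},\,u_\ell+2\delta_\ell].$$

This interval has length $\sigma_\ell^2$. The numbers $u_\ell$ may have either sign.

**Lemma 3.3.** *Suppose that $\sum\delta_\ell<+\infty$, $e_\ell\to0$, and $G$ is $\varphi$-KL at level $\xi$. There exist $C_2$ and $\ell^*$ such that*

$$(\forall\ell\ge\ell^*)\ (\forall s\in I_\ell\setminus\{0\})\qquad C_2\,\chi_\ell\,\varphi'(|s|/2)\ge1 .\tag{6}$$

*Proof.* Since $u_\ell$, $\delta_\ell$ and $\chi_\ell$ tend to zero, we have $I_\ell\subset[-2,2]$ and $|G(z_\ell)-\xi|\le\zeta$ for large $\ell$. With $C'=C_1+1$, Lemma 3.2 gives $|G(z_\ell)-\xi-s|\le C'\chi_\ell^2$ for $s\in I_\ell$.

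If $0<|s|\le2C'\chi_\ell^2$, then $\varphi'(|s|/2)\ge(|s|/2)^{-1/2}\ge1/(\sqrt{C'}\chi_\ell)$.

If $|s|>2C'\chi_\ell^2$, then $|G(z_\ell)-\xi|\ge|s|/2$. The KL inequality and the concavity of $\varphi$ give $\kappa\le\varphi'(|s|/2)\,C_1\chi_\ell$. ∎

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold, and let $(x_\ell)$ be generated by (5) with $\varphi$-admissible tolerances. Then $G(x_\ell)$ converges to some $\xi$. If $G$ is $\varphi$-KL at level $\xi$, then:*

(i) *$(x_\ell)$ converges to a critical point $\widehat x$ of $G$;*

(ii) *$\sum_\ell\|x_{\ell+1}-x_\ell\|<+\infty$;*

(iii) *$G(\widehat x)=\xi$.*

*Proof.* Lemma 3.1 gives the existence of $\xi$. Take the data of Definition 2.2, and set

$$S_n=\sqrt{M_nE_n},\qquad\rho_n=\sqrt{E_n/M_n},$$

so that $M_n\rho_n=E_n/\rho_n=S_n$. Let $\Psi_n$ be the odd function defined for $s\ge0$ by

$$\Psi_n(s)=\frac{\min\{s,2E_n\}}{\rho_n}+2\max\{\varphi(s/2)-\varphi(E_n),0\}.$$

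Its derivative equals $1/\rho_n$ for $|s|<2E_n$ and $\varphi'(|s|/2)$ for $|s|>2E_n$. Thus $\Psi_n$ is increasing and Lipschitz with constant $1/\rho_n+\varphi'(E_n)$. For all $s$,

$$\begin{aligned}|\Psi_n(s)|&\le2S_n+2\varphi(|s|/2),\\|\Psi_{n+1}(s)-\Psi_n(s)|&\le2S_n+2S_{n+1}+2|\varphi(E_{n+1})-\varphi(E_n)|.\end{aligned}\tag{7}$$

*Step 1: a summable sequence.* For $\ell\in W_n$, define

$$q_\ell=\int_{I_\ell}\Psi_n'(s)\,ds=\Psi_n(u_\ell+2\delta_\ell)-\Psi_n(u_{\ell+1})\ge0 .$$

The Lipschitz bound and Definition 2.2(i) yield

$$\sum_{\ell\in W_n}q_\ell\le\Psi_n(u_{\ell_n})-\Psi_n(u_{\ell_{n+1}})+2S_n+2E_n\varphi'(E_n).$$

Summed over $0\le n\le m$, the first two terms on the right give

$$\Psi_0(u_0)-\Psi_m(u_{\ell_{m+1}})+\sum_{n=1}^m(\Psi_n-\Psi_{n-1})(u_{\ell_n}).$$

This is bounded uniformly in $m$, by (7) and Definition 2.2(iii). Therefore $\sum q_\ell<+\infty$.

*Step 2: comparison with $\sigma_\ell$.* Choose $n_0$ such that $\ell_{n_0}\ge\ell^*$ and $C_2\varphi'(E_n)\sup_{k\ge\ell_n}e''_k\le1/2$ for all $n\ge n_0$. For such $n$ and $\ell\in W_n$, put

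$$\pi_\ell=\frac1{2K}\sum_{k=\ell}^{\ell+K-1}(\sigma_k+e'_k).$$

Then $\chi_\ell\le2K\pi_\ell+\sup_{k\ge\ell_n}e''_k$.

Suppose that $\sigma_\ell>\max\{\rho_n,\pi_\ell\}$, and let $s\in I_\ell$. If $|s|<2E_n$, then $\Psi_n'(s)=1/\rho_n\ge1/\sigma_\ell$. If $|s|>2E_n$, then $\varphi'(|s|/2)\le\varphi'(E_n)$, so (6) gives

$$1\le2KC_2\,\sigma_\ell\,\Psi'_n(s)+\tfrac12 .$$

With $C_3=\max\{1,4KC_2\}$, we obtain $\Psi_n'\ge1/(C_3\sigma_\ell)$ almost everywhere on $I_\ell$. Since $I_\ell$ has length $\sigma_\ell^2$, this gives $\sigma_\ell\le C_3q_\ell$. Consequently, in all cases,

$$\sigma_\ell\le\rho_n+\pi_\ell+C_3q_\ell\qquad(\ell\in W_n,\ n\ge n_0).$$

Sum this inequality from $\ell_{n_0}$ to $m$. Each index $k$ occurs in at most $K$ of the sums $\pi_\ell$, so

$$\frac12\sum_{\ell=\ell_{n_0}}^m\sigma_\ell\le\sum_nS_n+\frac K2\sup_k\sigma_k+\frac12\sum_ke'_k+C_3\sum_kq_k<+\infty .$$

Assertion (ii) follows from Lemma 3.1.

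*Step 3: the limit.* By (ii), $(x_\ell)$ converges to a point $\widehat x$. Lower semicontinuity gives $\widehat x\in\operatorname{dom}G$, and continuity relative to the domain gives $G(\widehat x)=\xi$. By Lemma 3.2, $z_\ell\to\widehat x$, $G(z_\ell)\to G(\widehat x)$ and $t_\ell\to0$. Hence $0\in\partial G(\widehat x)$. ∎

**Proposition 3.1.**

(i) *The tolerances are $\varphi$-admissible for every $\varphi$ if $\sum e_\ell<+\infty$ and*

$$\sum_n\Big(2^n\sum_{2^n\le\ell+1<2^{n+1}}\delta_\ell\Big)^{1/2}<+\infty .\tag{8}$$

*Condition (8) holds if $(\sqrt{\delta_\ell})$ is dominated by a nonincreasing summable sequence.*

(ii) *They are $\varphi_\theta$-admissible if $\sum e_\ell<+\infty$ and $\sum\delta_\ell^{1-\theta}<+\infty$.*

(iii) *They are $\varphi_\theta$-admissible if $\delta_\ell=O(\ell^{-c})$ and $e_\ell=O(\ell^{-a})$, with $c>2$ and $a>\theta$.*

*Proof.* (i) Take $e'=e$, $e''=0$ and $\ell_n=2^n-1$. Set

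$$\Delta_n=4^{-n}+\sum_{\ell\in W_n}\delta_\ell,\qquad\sqrt{E_n}=\sum_{k\ge n}(4/3)^{k-n}\sqrt{\Delta_k}.$$

Since $4/3<\sqrt2$, exchanging the sums shows that $\sum\sqrt{2^nE_n}\le C\sum\sqrt{2^k\Delta_k}<+\infty$. Moreover $E_{n+1}\le\frac9{16}E_n$, so concavity gives $E_n\varphi'(E_n)\le\frac{16}7(\varphi(E_n)-\varphi(E_{n+1}))$. The remaining series in Definition 2.2(iii) are therefore bounded by telescoping ones. The last assertion follows from Cauchy condensation.

(ii) Take $e'=e$, $e''=0$, $\ell_n=n$ and $E_n=\delta_n+2^{-n}$.

(iii) Take $e'=0$, $e''=e$, $\ell_n=2^n-1$ and $E_n=C2^{-n\lambda}$, where $1<\lambda<\min\{c-1,a/\theta\}$. ∎

**Remark 3.1.** Zero tolerances satisfy (i), so Theorem 3.1 contains [6, Theorem 3.1].

The tail condition (3), with $T_\ell>0$, also implies (8). Indeed, for $\ell_n=2^n-1$, Young's inequality and concavity give

$$2\sqrt{2^n(T_{\ell_n}-T_{\ell_{n+1}})}\le\frac{2^n}{\varphi'(T_{\ell_n})}+\varphi(T_{\ell_n})-\varphi(T_{\ell_{n+1}}),$$

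and the right side is summable by condensation. Part (ii) goes beyond (8), since it is unaffected by inserting arbitrarily long stretches of zeros into $(\delta_\ell)$. Part (iii) goes beyond summability of $(e_\ell)$.

### 3.3 Necessity of the tolerance condition

We begin with a scalar construction.

**Lemma 3.4.** *Let $\theta\in[1/2,1)$, let $(e_\ell)$ be nonincreasing, and suppose that no partition satisfies (4). There exist $C>0$ and nonnegative sequences $(u_\ell)$, $(s_\ell)$, both tending to zero, such that*

$$u_{\ell+1}+s_\ell^2\le u_\ell+\delta_\ell,\qquad u_{\ell+1}^\theta\le C(s_\ell+e_\ell),\qquad\sum_\ell s_\ell=+\infty .\tag{9}$$

*Proof.* If $\inf e_\ell>0$, take $s_\ell=1/(\ell+1)$ and $u_\ell=\sum_{k\ge\ell}s_k^2$. If $\sum\delta_\ell=+\infty$, take $u_\ell=0$ and $s_\ell\to0$ with $s_\ell^2\le\delta_\ell$ and $\sum s_\ell^2=+\infty$.

In the remaining case, $b_\ell=e_\ell^{1/\theta}$ decreases to zero, and $\widetilde\delta_\ell=\delta_\ell+b_\ell-b_{\ell+1}$ is summable. It suffices to find nonnegative sequences $(h_\ell)$, $(s_\ell)$ tending to zero such that

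$$h_{\ell+1}+s_\ell^2\le h_\ell+\widetilde\delta_\ell,\qquad h_{\ell+1}^\theta\le s_\ell+2e_\ell,\qquad\sum s_\ell=+\infty,\tag{10}$$

because $u_\ell=h_\ell+b_\ell$ then satisfies (9).

The sequence $(\widetilde\delta_\ell)$ does not vanish eventually, since otherwise (4) would hold. Its tail from $\ell$ is therefore positive, and it is at least $b_\ell$. We can thus construct a partition by letting $W_n$ be the shortest interval starting at $\ell_n$ for which $\Delta_n=\sum_{\ell\in W_n}\widetilde\delta_\ell$ satisfies

$$\Delta_n>0,\qquad\Delta_n\ge b_{\ell_n}/2,\qquad M_n\Delta_n^{2\theta-1}\ge1 .\tag{11}$$

Let $\Delta_n^\circ$ be the same sum without its last term, and let $\mathcal N=\{n:\Delta_n^\circ<b_{\ell_n}/2\}$.

Refine the partition by detaching the last index of each $W_n$, discarding empty pieces. On each piece of $W_n$, the quantity $B$ of (4) is at most $3\Delta_n$. On the piece of length $M_n-1$, we also have $B\le b_{\ell_n}+\Delta_n^\circ$.

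If $n\in\mathcal N$, this gives $(M_n-1)B\le\frac32M_nb_{\ell_n}$. If $n\notin\mathcal N$, then $B\le3\Delta_n^\circ$, and minimality in (11) forces $\Delta_n^\circ=0$ or $(M_n-1)(\Delta_n^\circ)^{2\theta-1}<1$. Hence $(M_n-1)B\le3\Delta_n^{2-2\theta}$.

Finally, $\sqrt{\Delta_n}\le C\Delta_n^{1-\theta}$. Since (4) fails for the refined partition, one of the following two cases occurs.

*Case 1: $\sum_{n\in\mathcal N}\sqrt{M_nb_{\ell_n}}=+\infty$.* For $\ell\in W_n$, let $s_\ell^2=b_{\ell_n}/(2M_n)$ if $n\in\mathcal N$, and $s_\ell=0$ otherwise. Then $s_\ell\to0$ and $\sum s_\ell=+\infty$. Define $h_0=b_0/2$ and

$$h_{\ell+1}=\sum_{k=\ell+1}^{\ell_{n+1}-1}s_k^2+\min\Big\{\frac{b_{\ell_{n+1}}}2,\ \sum_{k=\ell_n}^{\ell}\widetilde\delta_k\Big\}\qquad(\ell\in W_n).$$

By (11), $h_{\ell_n}=b_{\ell_n}/2$ for every $n$, and the first inequality of (10) follows. For $n\in\mathcal N$ and $\ell\in W_n$, we have $b_{\ell_n}-b_\ell\le\Delta_n^\circ<b_{\ell_n}/2$, so $b_{\ell_n}/2\le b_\ell$. Thus $h_{\ell+1}\le2b_\ell$ for every $\ell$, which completes (10).

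*Case 2: $\sum_n\Delta_n^{1-\theta}=+\infty$.* Define positive numbers by

$$h_0=1,\qquad h_{\ell+1}+h_{\ell+1}^{2\theta}=h_\ell+\widetilde\delta_\ell,\qquad s_\ell=h_{\ell+1}^\theta .$$

Then $\sum s_\ell^2<+\infty$, so both sequences tend to zero. Suppose that $\sum s_\ell<+\infty$. By concavity,

$$\varphi_\theta(h_\ell)-\varphi_\theta(h_{\ell+1})\le\frac{h_\ell-h_{\ell+1}}{s_\ell}=s_\ell-\frac{\widetilde\delta_\ell}{s_\ell}.$$

Hence $\sum\widetilde\delta_\ell/s_\ell<+\infty$. The bounded sequence $(\varphi_\theta(h_\ell))$ has summable decrements, so it has bounded variation. For each $n$, consider the values $h_{\ell+1}$ with $\ell\in W_n$.

- If they are all at most $\Delta_n$, then $\sum_{W_n}\widetilde\delta_\ell/s_\ell\ge\Delta_n^{1-\theta}$.
- If they are all at least $\Delta_n/2$, then $\sum_{W_n}s_\ell\ge M_n(\Delta_n/2)^\theta\ge\frac12\Delta_n^{1-\theta}$ by (11).
- Otherwise, the variation of $\varphi_\theta(h_{\ell+1})$ over $W_n$ is at least $(1-2^{\theta-1})\Delta_n^{1-\theta}$.

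Summing over $n$ gives $\sum\Delta_n^{1-\theta}<+\infty$, a contradiction. So (10) holds. ∎

**Theorem 3.2.** *Fix $J\ge1$, $\theta\in[1/2,1)$ and nonnegative sequences $(\delta_\ell)$, $(e_\ell)$, the second one nonincreasing. Consider all sequences generated by (5) with these tolerances, for any $\alpha>1/2$ and $\beta>0$, under Assumptions 2.1–2.3, on problems with $J$ blocks having exponent $\theta$ at every level. The following are equivalent:*

(i) *some partition satisfies (4);*

(ii) *the tolerances are $\varphi_\theta$-admissible;*

(iii) *all these sequences have finite length and converge to critical points;*

(iv) *all these sequences converge.*

*Proof.* Assume (i). Choose $\lambda_n\ge1$ tending to infinity so slowly that the series (4) still converges when its $n$-th term is multiplied by $\lambda_n$. Take $E_n=\lambda_nB_n$ if $B_n>0$, and $E_n=2^{-n}/M_n$ otherwise. Then $E_n^{-\theta}e_{\ell_n}\le\lambda_n^{-\theta}$, and Definition 2.2 holds with $e'=0$, $e''=e$. This proves (ii). Theorem 3.1 gives (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(iv) is immediate.

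Now suppose that (i) fails, and take the sequences of Lemma 3.4. We construct a divergent run with the cyclic rule, in which block $j$ is updated at the iterations $\ell(m,j)=mJ+j-1$.

*Reduction to one active block.* Put $U_m=u_{mJ}$ and $S_m=(\sum_js_{\ell(m,j)}^2)^{1/2}$. Starting from $U_0^j=U_0/J$, define

$$p_m^j=\frac{U_m^j+\delta_{\ell(m,j)}}{U_m+\sum_i\delta_{\ell(m,i)}},\qquad U_{m+1}^j=p_m^jU_{m+1},\qquad S_m^j=\sqrt{p_m^j}\,S_m,$$

with $p_m^j=1/J$ if the denominator vanishes. By induction, $\sum_jU_m^j=U_m$ and $\sum_jp_m^j=1$. Using (9), the monotonicity of $(e_\ell)$, and $(p_m^j)^\theta\le(p_m^j)^{1/2}$, we get

$$U_{m+1}^j+(S_m^j)^2\le U_m^j+\delta_{\ell(m,j)},\qquad(U_{m+1}^j)^\theta\le C(S_m^j+e_{\ell(m,j)}).$$

Since $\sum_jS_m^j\ge S_m$ and $\sum_mS_m=+\infty$, some $j$ satisfies $\sum_mS_m^j=+\infty$. Thus (9) holds along the updates of that block.

Take $F=0$, $A_\ell=I$ and $\alpha=1$. On every other block, let $R_i$ be the indicator function of $\{0\}$, so that (5) holds trivially there. After relabeling, it remains to realize (9) with one block.

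*The objective.* Let $p=1/(1-\theta)$ and $\bar u=\sup u_\ell$. Choose $c\in(0,1/2]$ with $c(1+\bar u)\le1$ and $c\sup s_\ell\le1$. The set $Z=\{0\}\cup\{cu_\ell:\ell\in\mathbb N\}$ is compact, and its nonzero points are isolated. Define

$$R(v,z,w)=|z^{1/p}-w|^p\quad\text{on }[-2,2]\times Z\times\mathbb R,$$

and $R=+\infty$ elsewhere. Assumption 2.1 holds.

The last component of every Fréchet subgradient of $R$ is $\partial R/\partial w$. By continuity, the same is true of limiting subgradients. Therefore $\|t\|\ge pG(x)^\theta$ for all $t\in\partial G(x)$. This gives exponent $\theta$ at level $0$. It also gives it at every level $\xi>0$, since $G\ge|G-\xi|$ when $|G-\xi|\le\xi/2$. At negative levels the condition is vacuous.

*The iterates.* Put $x_\ell=(v_\ell,cu_\ell,0)$, where $v_0=0$ and $|v_{\ell+1}-v_\ell|=cs_\ell$. Let $v_\ell$ increase until it is at least $1$, then decrease until it is at most $-1$, and so on. It stays in $[-2,2]$, and it does not converge because $\sum s_\ell=+\infty$.

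Let $\varsigma_\ell=u_\ell+\delta_\ell-u_{\ell+1}\ge s_\ell^2$. We have $(u_{\ell+1}-u_\ell)^2\le\bar u(\varsigma_\ell+\delta_\ell)$, so

$$R(x_{\ell+1})-R(x_\ell)+\|d_\ell\|^2\le c(\delta_\ell-\varsigma_\ell)+c^2(1+\bar u)(\varsigma_\ell+\delta_\ell)\le2c\delta_\ell\le\delta_\ell .$$

This is (5a). Take $y_\ell=x_{\ell+1}$, so that (5c) is trivial. The vector $r_\ell=(0,0,-p(cu_{\ell+1})^\theta)$ belongs to $\partial R(x_{\ell+1})$, because either $cu_{\ell+1}$ is isolated in $Z$ or $x_{\ell+1}$ is a minimizer. By (9), $\|r_\ell\|\le\beta(\|d_\ell\|+e_\ell)$ for a fixed $\beta$. Hence (5b) holds, and (iv) fails. ∎

This objective depends on the tolerances and is generally not semi-algebraic. We do not claim that (4) is necessary within the semi-algebraic class.

**Corollary 3.1.** *In the setting of Theorem 3.2:*

(i) *the tolerances $\delta_\ell=(\ell+1)^{-c}$ and $e_\ell=(\ell+1)^{-a}$, with $a,c>0$, guarantee convergence if and only if $c>2$ and $a>\theta$;*

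(ii) *for $e_\ell=0$ and $q>0$, the condition $\sum\delta_\ell^q<+\infty$ guarantees convergence if and only if $q\le1-\theta$.*

*Proof.* Sufficiency follows from Proposition 3.1.

For (i), condition (4) and the Cauchy–Schwarz inequality give $\sum\sqrt{\delta_\ell}<+\infty$. Condition (4) also gives $\sum e_\ell^{1/\theta}\le\sum M_nB_n<+\infty$.

For (ii), let $q>1-\theta$ and $p=1/(1-\theta)$. Choose integers $k_i$ with $k_{i+1}-k_i\ge i^p$ for $i\ge1$. Set $\delta_{k_i}=i^{-p}$, and $\delta_\ell=0$ elsewhere. Then $\sum\delta_\ell^q<+\infty$. An interval containing two of the $k_i$ has $M_nB_n\ge1$, so (4) allows only finitely many such intervals. The other intervals contribute a tail of $\sum1/i$ to $\sum B_n^{1-\theta}$. Thus (4) fails. ∎

### 3.4 Convergence rate

**Theorem 3.3.** *Let Assumptions 2.1–2.3 hold. Suppose that $\delta_\ell=O(\ell^{-c})$ with $c>2$, that $G$ has exponent $\theta$ at the limit level $\xi$, and that $e_\ell=O(\ell^{-a})$ with $a>\theta$. Put*

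$$\lambda=\min\Big\{c-1,\ \frac a\theta,\ \frac1{2\theta-1}\Big\}>1,$$

*with $1/0=+\infty$. Then $|G(x_\ell)-G(\widehat x)|=O(\ell^{-\lambda})$ and $\|x_\ell-\widehat x\|=O(\ell^{-(\lambda-1)/2})$.*

*Proof.* Let $V_\ell=\sum_{k\ge\ell}\sigma_k^2=u_\ell+2T_\ell$ and $D_\ell=V_\ell-V_{\ell+K}$. Applying (6) at the right endpoint of $I_\ell$ gives $|u_\ell+2\delta_\ell|\le C\chi_\ell^{1/\theta}$. Also, $\chi_\ell\le\sqrt{D_\ell}+C\ell^{-a}$ and $1/(2\theta)\ge\lambda/(\lambda+1)$. For large $\ell$, it follows that

$$V_\ell\le C\big(D_\ell^{\lambda/(\lambda+1)}+\ell^{-\lambda}\big).$$

Hence either $V_\ell\le2C\ell^{-\lambda}$ or $D_\ell\ge(V_\ell/2C)^{1+1/\lambda}$. If $(V_\ell)$ never vanishes, its monotonicity and the convexity of $s\mapsto s^{-1/\lambda}$ give a constant $c'>0$ such that

$$V_{\ell+K}^{-1/\lambda}\ge\min\{c'\ell,\ V_\ell^{-1/\lambda}+c'\}$$

for large $\ell$. By induction, $V_\ell=O(\ell^{-\lambda})$. This bound is trivial if $(V_\ell)$ vanishes.

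The first rate follows from $|u_\ell|\le V_\ell+2T_\ell$. For the second, sum the inequality $\sum_{k=m}^{2m-1}\sigma_k\le\sqrt{mV_m}$ over $m=\ell,2\ell,4\ell,\dots$ ∎

When $\lambda=1/(2\theta-1)$, the iterates keep the rate obtained without absolute errors in [6, Theorem 3.2].

## 4 Application

### 4.1 Perturbed gradients and inexact proximity operators

Let $0<\underline\gamma\le\gamma_\ell\le\overline\gamma<1$. Suppose that the partial gradient is computed with an error $\varepsilon_\ell$ and that the subproblem is solved to accuracy $\omega_\ell\ge0$. With $j=j_\ell$, this means that

$$\begin{gathered}m_\ell(x_{\ell+1}^{(j)})\le\inf m_\ell+\omega_\ell,\\m_\ell(y):=R_j(y)+\langle g_\ell+\varepsilon_\ell,y-x_\ell^{(j)}\rangle+\frac1{2\gamma_\ell}\|y-x_\ell^{(j)}\|^2_{A_\ell}.\end{gathered}\tag{12}$$

We call the step *safeguarded* if $m_\ell(x_{\ell+1}^{(j)})\le m_\ell(x_\ell^{(j)})$. This can always be arranged by keeping the current point when the candidate is worse.

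**Proposition 4.1.** *Under Assumptions 2.1(i) and 2.2, the iterates (12) satisfy (5), for suitable $\alpha$, $\beta$ and $C$, with $\delta_\ell=C(\|\varepsilon_\ell\|^2+\omega_\ell)$ and $e_\ell=0$. If the steps are safeguarded, they also satisfy (5) with $\delta_\ell=C\|\varepsilon_\ell\|^2$ and $e_\ell=\sqrt{\omega_\ell}$.*

*Proof.* Write $x=x_\ell^{(j)}$ and $x^+=x_{\ell+1}^{(j)}$, and fix $\alpha\in(1/2,1/(2\overline\gamma))$. We have $m_\ell(x^+)\le R_j(x)+\omega_\ell$, and the term $\omega_\ell$ can be dropped for a safeguarded step. Young's inequality applied to $\langle\varepsilon_\ell,d_\ell\rangle$ then gives (5a).

Following the idea of Ekeland's variational principle, let $y_\ell$ minimize the coercive lower semicontinuous function $m_\ell+\|\cdot-x^+\|^2$. Then

$$\|y_\ell-x^+\|^2\le m_\ell(x^+)-m_\ell(y_\ell)\le\omega_\ell,$$

and

$$r_\ell:=-g_\ell-\varepsilon_\ell-\gamma_\ell^{-1}A_\ell(y_\ell-x)-2(y_\ell-x^+)\in\partial R_j(y_\ell).$$

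For both choices of tolerances, $\|d_\ell\|+\|\varepsilon_\ell\|+\sqrt{\omega_\ell}\le C\tau_\ell$. This gives (5b). The expression inside the absolute value in (5c) equals

$$m_\ell(y_\ell)-m_\ell(x^+)-\langle\varepsilon_\ell,y_\ell-x^+\rangle-\frac{\|y_\ell-x\|_{A_\ell}^2-\|d_\ell\|_{A_\ell}^2}{2\gamma_\ell},$$

which is $O(\tau_\ell^2)$. ∎

No auxiliary point is used when $\omega_\ell\equiv0$. Combining Theorem 3.1 with Propositions 3.1 and 4.1 gives the following result.

**Corollary 4.1.** *Let Assumptions 2.1–2.3 hold, with $\nabla F$ Lipschitz on the convex hull of $\operatorname{dom}R$ unless $\omega_\ell\equiv0$. The iterates (12) have finite length and converge to a critical point in each of these cases:*

(i) *$G$ is $\varphi$-KL at each level for some $\varphi$, and $\|\varepsilon_\ell\|+\sqrt{\omega_\ell}$ is dominated by a nonincreasing summable sequence;*

(ii) *$G$ has exponent $\theta$ at every level, and $\sum(\|\varepsilon_\ell\|^2+\omega_\ell)^{1-\theta}<+\infty$;*

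(iii) *$G$ has exponent $\theta$ at every level, the steps are safeguarded, $\|\varepsilon_\ell\|=O(\ell^{-c})$ with $c>1$, and $\omega_\ell=O(\ell^{-c'})$ with $c'>2\theta$.*

### 4.2 Accuracy of the subproblems

For $\theta=1/2$, Corollary 4.1(iii) accepts subproblem gaps $\ell^{-c'}$ with any $c'>1$, whereas summability of $\sqrt{\omega_\ell}$ requires $c'>2$. The threshold $2\theta$ is sharp even for convex problems.

To see this, take one block, $F=0$, $A_\ell=I$, $\gamma_\ell=1/2$ and $\varepsilon_\ell=0$. With $p=1/(1-\theta)$, let $R(v,w)=|w|^p$ on $[-2,2]\times\mathbb R$ and $R=+\infty$ elsewhere. This function has exponent $\theta$ at every level.

Write $n=\ell+1$ and put $w_\ell=n^{-1/p}$. Let $v_\ell$ oscillate as in the proof of Theorem 3.2, with increments of size $1/(2(n+1))$. Then

$$\|d_\ell\|^2\le\frac1{4(n+1)^2}+\frac1{4n^2}\le\frac1{n(n+1)}=R(x_\ell)-R(x_{\ell+1}),$$

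so the steps are safeguarded. By convexity, $m_\ell(x_\ell)-\inf m_\ell\le(pw_\ell^{p-1})^2/4$. Thus (12) holds with $\omega_\ell=p^2n^{-2\theta}/4$, although the iterates do not converge.

### 4.3 Summable gradient errors

By Corollary 4.1(ii), summable gradient errors are harmless when $\theta=1/2$. This does not extend to all polynomials.

**Proposition 4.2.** *Let $R$ be the indicator function of $[-1,1]^3$, and let*

$$F(v,s,z)=-s^{15}+6s^9z^2-3s^3z^4+\tfrac12v\,(5s^6z^3-3z^5).$$

*Let $L$ be a Lipschitz constant of $\nabla F$ on the cube, and let $0<\eta<\min\{1,1/L\}$. There exist an initial point and summable gradient errors for which cyclic coordinate gradient descent with stepsize $\eta$ stays in the interior of the cube and does not converge.*

This method is (12) with three scalar blocks, $A_\ell=L$, $\gamma_\ell=\eta L$ and $\omega_\ell=0$.

*Proof.* For $s>0$, write $F=s^{15}(P(t)+vQ(t))$, where

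$$t=z/s^3,\qquad P(t)=-1+6t^2-3t^4,\qquad Q(t)=\tfrac12(5t^3-3t^5).$$

At $t\in\{-1,0,1\}$ we have $P'(t)=Q'(t)=0$ and $Q(t)=t$. Also, $P(0)=-1$ and $P(\pm1)=2$. On each of the three surfaces $z=ts^3$, it follows that

$$\partial_zF=0,\qquad\partial_vF=ts^{15},\qquad\partial_sF=15s^{14}(P(t)+tv).$$

Suppose that sweep $m$ starts with $z_m=t_ms_m^3$, where $t_m\in\{-1,0,1\}$. Update $v$ and then $s$ without error:

$$v_{m+1}=v_m-\eta t_ms_m^{15},\qquad s_{m+1}=s_m-15\eta s_m^{14}\big(P(t_m)+t_mv_{m+1}\big).$$

Choose $t_{m+1}\in\{-1,0,1\}$, and choose the error in the update of $z$ so that $z_{m+1}=t_{m+1}s_{m+1}^3$. Since $\partial_zF$ vanishes at the new point, this error has modulus at most $(1/\eta+L)|z_{m+1}-z_m|$. It therefore suffices to choose $(t_m)$ so that $(z_m)$ has bounded variation and $(v_m)$ does not converge.

As long as $|v|\le1$ and $0<s\le1/2$, a sweep changes $s$ by an amount between $15\eta s^{14}$ and $45\eta s^{14}\le s/4$. If $t=0$, then $s$ increases and $v$ is unchanged. If $t=\pm1$, then $s$ decreases and $v$ moves in the direction $-t$, with

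$$\frac{s_m}{45}\le\frac{|v_{m+1}-v_m|}{|s_{m+1}-s_m|}\le\frac{s_m}{15}.\tag{13}$$

Start from $(0,1/8,0)$ and proceed in stages $n=64,65,\dots$, with $\varrho_n=n^{-1/2}$. In stage $n$, use $t=0$ until $s\ge3\varrho_n$. Then use a fixed $t\in\{-1,1\}$ until $s\le\varrho_n$. By induction, $s$ stays in $[\varrho_n/2,4\varrho_n]$ throughout the stage, and both phases end after finitely many sweeps.

During the second phase, $s$ decreases by an amount between $2\varrho_n$ and $4\varrho_n$. By (13), $v$ moves in the chosen direction by at least $2/(45n)$ and at most $16/(15n)\le1/60$. Since $\sum1/n=+\infty$, the signs can be chosen so that $v$ goes above $1/2$ and below $-1/2$ infinitely often while staying in $(-1,1)$.

In each stage, $|z|$ jumps from $0$ to at most $(4\varrho_n)^3$ and then decreases to $0$, with $z$ keeping its sign. The total variation of $z$ is therefore at most $128\sum_nn^{-3/2}<+\infty$. ∎
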